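# OPTIMAL SEARCH FOR A MARKOV TARGET CAN BE CHAOTIC

Claude

*Autonomous unpublished manuscript*

We study the plan which minimizes mean time to detection when a target moves among finitely many cells according to a homogeneous Markov chain, the detection function is exponential, and the same amount of infinitely divisible effort is available in every period. This plan is unique. We show that, unlike the myopic plan, it need not settle down even when all transition probabilities are positive. Every continuously differentiable map of a cube into its interior is reproduced, to any accuracy, by an iterate of the optimal update of the target distribution, for a suitable chain and an open set of priors. In particular, the fraction of the effort spent in a fixed region, observed every eleventh period, can stay close to an orbit of the logistic map forever. The chains we construct are large. For a target which may leave the search area, three cells suffice to make the optimal plan oscillate.

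*Key words.* Optimal search, moving target, mean time to detection, chaos.

**1. Introduction.** We consider a search which continues until the target is found. Neither the target's law of motion, the cost of searching, nor the supply of effort changes with time. We ask whether the plan which minimizes the mean time to detection approaches a fixed allocation.

The question comes from Stromquist and Stone [14]. They gave necessary and sufficient conditions for maximizing a concave functional under a constraint on the effort at each time, extending those of Brown [4] and Stone et al. [13]. One of their examples is the mean time to complete a search. They define it for an infinite horizon as well as a finite one, but compute their conditions only in the finite case.

There are good reasons to expect convergence. Effort is divisible and the mean time is a convex function of the plan, so alternating between two allocations seems worse than averaging them. For a stationary target the optimal plan is the myopic one (Stone [12]). For a Markov target with positive transition probabilities, the myopic plan converges, and a plan which maximizes the probability of detection by a distant deadline is nearly constant in all but a bounded number of periods. We verify these two facts in §2 by standard arguments.

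Nevertheless the answer is no. Theorem 4 shows that, for a suitable positive transition matrix, the optimal search imitates any prescribed continuously differentiable map of a cube into its interior. Theorem 5 gives an open set of priors for which the fraction of the effort spent in one region at time $11n+3$ is within $\epsilon$ of $\sin^2(2^n\pi\theta)$ for all $n\ge1$. Here $\theta$ is a continuous, open function of the prior. For almost every prior in this set, the optimal plan is not even asymptotically periodic. The examples survive small changes in the data, and there are also examples with unit cost in every cell.

To our knowledge this question has not been studied. Pollock [10], Weber [15], and MacPhee and Jordan [5] treated expected search time for a target moving between two cells. Matula [6] determined when the optimal sequence of indivisible looks for a stationary target is ultimately periodic. Baryshnikov and Zharnitsky [1] studied search on a line as a Hamiltonian system, and found for an exponentially distributed target that the optimal plan follows a separatrix.

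The closest results are in economic growth theory. Boldrin and Montrucchio [3] showed that any twice continuously differentiable self-map of a compact convex set is the optimal policy of some concave problem with heavy discounting. Nishimura and Yano [9] found chaotic solutions of dynamic linear programs. The form of Theorem 4 is suggested by [3], but the proof there builds the objective function out of the given map. That freedom is not available here. Our objective is always the mean time, and the dynamics must be produced by the motion of the target. The construction which does this is in §3. Examples, one small enough to check by hand, are in §5.

Our theorems assert that such targets exist, not that they are common. The chains of §3 have many cells and transition probabilities of very different sizes. Moreover, Theorem 2(c) shows that a small change in the prior can become large only after the search has lasted improbably long.

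**2. Optimality conditions and plans which settle down.** Let $Y$ be a finite set of cells. The *data* of a problem are a transition matrix $\Gamma$, costs $c:Y\to(0,\infty)$, and a budget $m>0$. We assume that no column of $\Gamma$ is zero. Row sums less than 1 are allowed; the deficit is the probability that the target leaves and the search ends. We call $\Gamma$ *stochastic* if all row sums are 1, and *positive* if all entries are positive. A *prior* is a probability vector on $Y$ with positive entries.

A *plan* is a sequence of allocations $\psi_t:Y\to[0,\infty)$, $t=0,1,\dots$, with $\sum_i c(i)\psi_t(i)\le m$. Given a prior $p$, the undetected probability mass before and after the search at time $t$ is given by

$$p_0=p,\qquad q_t(i)=e^{-\psi_t(i)}p_t(i),\qquad p_{t+1}=q_t\Gamma. \tag{1}$$

Let $1-P_t=\sum_i q_t(i)$. For a finite path $\omega=(i_0,\dots,i_t)$, put

$$\zeta(\omega)=\sum_{n=0}^t\psi_n(i_n),\qquad \mu(\omega)=p(i_0)\Gamma(i_0,i_1)\cdots\Gamma(i_{t-1},i_t)e^{-\zeta(\omega)}.$$

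The mean time to complete the search is

$$M[\psi]=\sum_{t=0}^\infty(1-P_t)=\sum_\omega\mu(\omega). \tag{2}$$

A plan is *optimal* if it minimizes $M$. We first extend the sufficient conditions of [14] to the infinite horizon.

**THEOREM 1.** *Every prior has exactly one optimal plan. A plan $\psi$ which spends the whole budget at every time is optimal if there are numbers $\lambda_t$ and uniformly bounded positive functions $v_t$ on $Y$ such that*

$$v_t=1+\Gamma\left(e^{-\psi_{t+1}}v_{t+1}\right), \tag{3}$$

$$q_t(i)v_t(i)\le\lambda_tc(i),\quad\text{with equality if }\psi_t(i)>0. \tag{4}$$

PROOF. The plans form a compact set in the product topology, and $M$ is lower semicontinuous. A plan with the same positive effort in all cells at all times has $M<\infty$. Hence an optimal plan exists. Since the exponential is strictly convex, two optimal plans have the same $\zeta(\omega)$ on every path of positive probability. Every cell can be occupied at every time, so the two plans coincide.

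Now assume (3) and (4). By (1) and (3),

$$q_t\cdot v_t=(1-P_t)+q_{t+1}\cdot v_{t+1}.$$

As the $v_t$ are bounded, $q_t\cdot v_t$ tends to zero geometrically. Iterating (3) then shows that $q_t(i)v_t(i)$ is the sum of $\mu(\omega)$ over all paths which occupy $i$ at time $t$. For any plan $\psi'$, apply the tangent line inequality to each term of (2). This gives

$$M[\psi']\ge M[\psi]-\sum_{t,i}q_t(i)v_t(i)\bigl(\psi'_t(i)-\psi_t(i)\bigr).$$

The series converges absolutely, and by (4) its sum over $i$ is nonpositive for each $t$. This proves the theorem.

Let $\Phi(p)$ be the vector $p_1$ produced by the optimal plan, normalized to be a prior. The remainder of an optimal plan is optimal for $\Phi(p)$. Thus $\Phi^t(p)$ is the distribution of the target at time $t$, given that the optimal search is still going on.

We compare two other kinds of plan. The *myopic* plan chooses each $\psi_t$ in turn to maximize $P_t$. A *$T$-optimal* plan maximizes $P_T$. Throughout the paper, $|\cdot|$ applied to a vector is the maximum norm.

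**THEOREM 2.** *Let $\Gamma$ be positive and stochastic.*

(a) *The myopic allocations converge geometrically to a limit which does not depend on the prior.*

(b) *There is an allocation $\bar\psi$ such that, for each prior, the $T$-optimal plans satisfy $\sum_{t\le T}|\psi_t-\bar\psi|^2\le C$, with $C$ independent of $T$.*

(c) *Let priors $p,p'$ have minimum mean times $M,M'$. Let $\hat q_t,\hat q'_t$ be the vectors $q_t,q_t'$ of their optimal plans, normalized to have sum 1. Then*

$$\sum_t(1-P_t)\sum_i\Bigl(\sqrt{\hat q_t(i)}-\sqrt{\hat q'_t(i)}\Bigr)^2\le\frac{M+M'}2\,\bigl|\log(p/p')\bigr|^2.$$

PROOF. (a) A myopic step replaces $p$ by $q=\min(p,\lambda c)$, where

$$\sum_ic(i)\log^+\frac{p(i)}{\lambda c(i)}=m.$$

Both $\lambda$ and $q$ are nondecreasing in $p$ and homogeneous of degree one. Therefore $p\mapsto q$ does not increase Hilbert's distance, $\max\log(p/p')-\min\log(p/p')$. By Birkhoff's theorem [2], multiplication by a positive matrix reduces this distance by a fixed factor less than 1. The myopic update is thus a contraction of the complete metric space of priors. The allocation $\log(p/q)$ is a Lipschitz function on that space, and (a) follows.

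(b) This is a turnpike argument (see McKenzie [7]). Let $\bar\psi$ minimize the Perron root $\rho(\psi)$ of the matrix $e^{-\psi(i)}\Gamma(i,j)$ among allocations of cost $m$. Let $h$ be the right Perron vector at $\bar\psi$, and let $X$ be the stationary chain with transition probabilities $e^{-\bar\psi(i)}\Gamma(i,j)h(j)/(\rho(\bar\psi)h(i))$. Its marginal distribution is $-\nabla\log\rho(\bar\psi)$.

A $T$-optimal plan spends its whole budget through time $T$. By the choice of $\bar\psi$, the sum $\Xi=\sum_{t\le T}(\psi_t-\bar\psi)(X_t)$ has nonpositive mean. Put $\varphi(s)=\log Ee^{-s\Xi}$, so that $\varphi(0)=0$ and $\varphi'(0)\ge0$. Up to factors bounded above and below, $1-P_T$ equals $\rho(\bar\psi)^Te^{\varphi(1)}$. Comparison with the constant plan shows that $\varphi(1)$ is bounded above.

For $0\le s\le1$, $\varphi''(s)$ is the variance of $\Xi$ under the law tilted by $e^{-s\Xi}$. Given the positions at times of one parity, the remaining positions are independent under this law, and their probabilities are bounded below. Also $\psi_t-\bar\psi$ has cost zero, so its oscillation is at least its norm. Hence $\varphi''(s)$ is at least a constant times $\sum_t|\psi_t-\bar\psi|^2$, which proves (b).

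(c) Among plans which spend the whole budget, $1-P_t$ decays at a uniform geometric rate. We may therefore differentiate (2) term by term along the segment joining the two optimal plans. Adding the two first order conditions gives $\sum(\mu-\mu')(\zeta'-\zeta)\le0$. With $\Delta=|\log(p/p')|$, it follows that

$$J:=\sum(\mu-\mu')\log(\mu/\mu')\le\Delta\sum|\mu-\mu'|\le\Delta\sqrt{J(M+M')/2}.$$

The last step uses the Schwarz inequality and the fact that the logarithmic mean is at most the arithmetic mean. Thus $J\le\Delta^2(M+M')/2$. On the other hand, grouping paths by their endpoints,

$$J\ge4\sum_\omega\bigl(\sqrt\mu-\sqrt{\mu'}\bigr)^2\ge4\sum_t\bigl\|\sqrt{q_t}-\sqrt{q'_t}\bigr\|_2^2\ge\sum_t(1-P_t)\bigl\|\sqrt{\hat q_t}-\sqrt{\hat q'_t}\bigr\|_2^2.$$

This completes the proof.

By (c), an error in the prior is magnified by at most a constant times $(1-P_t)^{-1/2}$. This is an analog of the relation between discounting and chaos found by Montrucchio and Sorger [8].

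**3. Optimal plans which follow a recurrence.** Call a polynomial $Q(x_1,\dots,x_k)$ *admissible* if its coefficients are nonnegative, its constant term is positive, and each of its other monomials has the form $x_1^{\alpha_1}\cdots x_l^{\alpha_l}$ with $\alpha_1,\dots,\alpha_l\ge1$. Consider the recurrence in which each term is the reciprocal of $Q$ evaluated at the preceding $k$ terms, the most recent first. In logarithms it is the iteration of

$$\Theta(s_1,\dots,s_k)=\bigl(-\log Q(e^{s_1},\dots,e^{s_k}),\,s_1,\dots,s_{k-1}\bigr).$$

A *box* is a product of nondegenerate compact intervals. For a map $g$, let $\|g\|$ be the larger of $\sup|g|$ and the Lipschitz constant of $g$. Two maps are *$\epsilon$-close* if their difference has norm at most $\epsilon$.

**THEOREM 3.** *Let $Q$ be admissible, let $\mathcal X\subset\mathbf R^k$ be a box, and let $m>2$ and $0<\epsilon<1$. There exist*

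- *a positive stochastic matrix $\Gamma$, rational costs $c$, and a cell $\mathsf a$ with $c(\mathsf a)=1$;*
- *smooth coordinates $Z=(s,w)\in\mathbf R^k\times\mathbf R^n$ on the set of priors;*
- *a map $F$ on $\mathcal Z=\mathcal X\times[-1,1]^n$ which is $\epsilon$-close to $(s,w)\mapsto(\Theta(s),0)$;*

*with the following property. Suppose that an orbit $Z_{t+1}=F(Z_t)$ stays in $\mathcal Z$, and that the first coordinate $\sigma_t$ of $Z_t$ satisfies $|\sigma_t|\le m/2-1$ for all $t$. Then $Z_{t+1}=\Phi(Z_t)$ for all $t$, and the optimal plan for the prior $Z_0$ satisfies*

$$|\psi_t(\mathsf a)-m/2-\sigma_t|\le\epsilon.$$

The idea is this. Cells which are too costly to search carry information forward in time. Foresight carries it backward. If a cell will be crowded tomorrow, it will be searched heavily, and so more mass can be left today in a cell which leads to it. One step backward followed by one step forward multiplies a signal by a constant times $\lambda_t/\lambda_{t+1}$. Repeating this produces the powers in $Q$.

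PROOF. *The target.* The square of $Q$ is admissible. Write $Q^2=\sum\nu_\alpha x^\alpha$, where $\alpha$ runs over all words of length $0\le|\alpha|\le k$ in the letters $1,\dots,N$, and $\nu_\emptyset>0$. Let $j\beta$ denote the word $\beta$ with the letter $j$ placed in front. If $\alpha=j\beta$ with $j\ge2$, let $\alpha^-=(j-1)\beta$.

Let $\eta$ be the reciprocal of a large integer, and put $H=\eta^{-2}-1$. Let $\delta$ and $\gamma$ be small positive rationals and $c_\infty$ a large integer. The table lists the cells, their costs, and scale factors $\kappa$. In it $\alpha$ is a nonempty word, and $\kappa_0=\sum_{\alpha\ne\emptyset}\eta^{2\alpha_1+2}$.

| Cells | Cost $c$ | Scale $\kappa$ |
|---|---|---|
| main cells $\mathsf a,\mathsf b$ | $1$ | $e^{m/2}$ |
| registers $\mathsf r_\alpha$ | $c_\infty$ | $\eta^{2\alpha_1+1}$ |
| gates $\mathsf g_\alpha$ | $\eta^{2\alpha_1}$ | $\eta^{2\alpha_1+1}$ |
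| donors $\mathsf d_\alpha$, for $\alpha_1\ge2$ | $\delta\eta^{2\alpha_1-1}$ | $1$ |
| corridor cells $\mathsf e_j$, for $1\le j\le H$ | $c_\infty$ | $\delta^{-j}\kappa_0$ |
| the sink $\mathsf e_{H+1}$ | $\gamma$ | $\delta^{-H-1}\kappa_0$ |

The registers and corridor cells are called *idle*, and the other cells *active*. Define a stochastic matrix $\Gamma_0$ by the following rules.

1. From $\mathsf r_\beta$ the target moves to $\mathsf b$ with probability $\delta e^{m/2}\nu_\beta/\kappa(\mathsf r_\beta)$. If $|\beta|<k$, it moves to each of $\mathsf r_{1\beta}$ and $\mathsf g_{1\beta}$ with probability $\delta\eta^3/\kappa(\mathsf r_\beta)$.
2. From $\mathsf a$ it moves to $\mathsf b$ with probability $\delta e^{m/2}\nu_\emptyset$, to each of $\mathsf r_1$ and $\mathsf g_1$ with probability $\delta\eta^3$, and to each donor with probability $\delta$. It stays at $\mathsf a$ with probability $\delta e^{m/2}$.
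3. From $\mathsf d_\alpha$ it moves to each of $\mathsf r_\alpha$ and $\mathsf g_\alpha$ with probability $\eta$, and otherwise to $\mathsf g_{\alpha^-}$.
4. From a gate it moves to $\mathsf e_1$. From a corridor cell $\mathsf e_j$ it moves to $\mathsf e_{j+1}$.
5. In all remaining cases it moves to the sink.

Let $\Gamma(i,j)=(1-\gamma)\Gamma_0(i,j)+\gamma/\#Y$.

*The coordinates.* For a positive vector $p$, put

$$\ell(p)=e^{-m/2}\sqrt{p(\mathsf a)p(\mathsf b)},\qquad z(i)=\frac{p(i)}{\kappa(i)\ell(p)}.$$

Then $z(\mathsf a)z(\mathsf b)=1$, and the numbers $\log z(i)$, $i\ne\mathsf b$, are coordinates on the priors. Write $z_\beta=z(\mathsf r_\beta)$ and $z_\emptyset=1$, and let

$$x=\Bigl(\sum_\beta\nu_\beta z_\beta\Bigr)^{-1/2}.$$

We shall approximate $\Phi$ by the map $G:z\mapsto z'$ defined by

$$\begin{gathered}z'(\mathsf a)=z'(\mathsf d_\alpha)=z'(\mathsf e_1)=x,\qquad z'(\mathsf e_{j+1})=xz(\mathsf e_j),\\ z'(\mathsf r_{j\beta})=z'(\mathsf g_{j\beta})=x^jz_\beta.\end{gathered}\tag{5}$$

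Make the following linear change of coordinates, in which $R$ is large. Define $s$ by $s_1+\dots+s_j=\log z_{1\cdots1}$, where the word has $j$ letters. For any other register $\mathsf r_\alpha$ and any gate $\mathsf g_\alpha$, let

$$w=R^{k+1-|\alpha|}\Bigl(\log z-\sum_j\alpha_js_j\Bigr).$$

For $\mathsf a$ and the donors, let $w=R(\log z-s_1)$. Finally, let $w(\mathsf e_j)=R^{-j}\log z(\mathsf e_j)$.

Under $G$ we have $s'_1=\log x$ and $s'_{j+1}=s_j$. On $\mathcal Z$, the function $\log x$ is $O(1/R)$-close to the first component of $\Theta$. The coordinate $w'$ vanishes for $\mathsf a$ and the donors. For a register or gate with word $j\beta$, it is either $0$ or $w(\mathsf r_\beta)/R$. For $\mathsf e_j$ it is $R^{-j}\log x+w(\mathsf e_{j-1})/R$, where $w(\mathsf e_0)=0$.

We may therefore fix $R>2/\epsilon$, independently of $\eta,\delta,\gamma$, so that $G$ is $(\epsilon/2)$-close to $(\Theta,0)$ on $\mathcal Z$. Except in the corridor and the sink, the $z(i)$ are then bounded above and below on $\mathcal Z$ by positive constants independent of $\eta,\delta,\gamma$.

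*The optimality conditions.* Let $\mathcal U$ be the cube of vectors with entries in $[-1,1]$, indexed by $0$ and by the idle cells. All the quantities defined next are functions of $(Z,Z',u')\in\mathcal Z\times\mathcal Z\times\mathcal U$. Primes refer to the following period, and $V$ will play the part of $e^{-\psi_{t+1}}v_{t+1}$. Put

$$\begin{gathered}V(i)=\frac{c(i)e^{\eta u'(0)}}{\kappa(i)z'(i)}\quad\text{for active }i,\\ V(\mathsf r_\alpha)=1+\eta u'(\mathsf r_\alpha),\qquad V(\mathsf e_j)=H+1-j+\eta^ju'(\mathsf e_j)\quad(j\le H).\end{gathered}\tag{6}$$

Let $v=1+\Gamma V$, and let $p(i)=\kappa(i)z(i)$, so that $\ell(p)=1$. Define $q$ and $\lambda$ by

$$q(i)=\frac{\lambda c(i)}{v(i)}\ \ (i\text{ active}),\qquad q(i)=p(i)\ \ (i\text{ idle}),\qquad\sum_ic(i)\log\frac{p(i)}{q(i)}=m. \tag{7}$$

Define a vector $u=E_2(Z,Z',u')$ by

$$\lambda=e^{\eta u(0)},\qquad v(\mathsf r_\alpha)=1+\eta u(\mathsf r_\alpha),\qquad v(\mathsf e_j)=H+1-j+\eta^ju(\mathsf e_j)\quad(j\le H). \tag{8}$$

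Let $\hat z$ be the $z$-coordinates of $q\Gamma$. None of these quantities involves $c_\infty$.

We estimate them in the norm $\|\cdot\|$, letting first $\gamma\to0$ and then $\delta\to0$, with $\eta$ fixed. The symbol $o$ denotes a function whose norm tends to zero in this limit. The symbol $O(\eta)$ denotes one whose norm is eventually at most $C\eta$, with $C$ independent of $\eta$ and of the cell. We write $A\doteq B$ if $\log(A/B)=O(\eta)$.

At the sink, $V=o$. The rules of motion therefore give $v=1+o$ at the main cells, the registers, $\mathsf e_H$, and the sink. At the other cells they give

$$\begin{aligned}v(\mathsf e_j)&=H+1-j+\eta^{j+1}u'(\mathsf e_{j+1})+o\qquad(j<H),\\ v(\mathsf g_\alpha)&=H+1+\eta u'(\mathsf e_1)+o\doteq\eta^{-2},\\ v(\mathsf d_\alpha)&=1+\frac{(1-2\eta)e^{\eta u'(0)}}{\eta z'(\mathsf g_{\alpha^-})}+\frac{e^{\eta u'(0)}}{z'(\mathsf g_\alpha)}+\eta V(\mathsf r_\alpha)+o\doteq\frac1{\eta z'(\mathsf g_{\alpha^-})}.\end{aligned}$$

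Since $p(\mathsf a)p(\mathsf b)=e^m$, the last equation in (7) reads

$$\Bigl(\sum_{i\text{ active}}c(i)\Bigr)\log\lambda=\log\bigl(v(\mathsf a)v(\mathsf b)\bigr)+\sum_{\substack{i\text{ active}\\ i\ne\mathsf a,\mathsf b}}c(i)\log\frac{p(i)v(i)}{c(i)}.$$

The gates contribute $O(\eta^2\log(1/\eta))$ to the right side. All other terms are $o$, because $\gamma\log\gamma$ and $\delta\log\delta$ tend to zero. Thus $\log\lambda=O(\eta^2\log(1/\eta))$, and (8) gives

$$E_2=O(\eta\log(1/\eta)). \tag{9}$$

It also follows that $q=o$ at the sink, and that

$$q(\mathsf a)\doteq q(\mathsf b)\doteq1,\qquad q(\mathsf g_\alpha)\doteq\eta^{2\alpha_1+2},\qquad q(\mathsf d_\alpha)\doteq\delta\eta^{2\alpha_1}z'(\mathsf g_{\alpha^-}). \tag{10}$$

Now we compute $q\Gamma$. Its entries at $\mathsf a$ and $\mathsf b$ are $\doteq\delta e^{m/2}$ and $\doteq\delta e^{m/2}x^{-2}$. Hence $\ell(q\Gamma)\doteq\delta/x$. A gate $\mathsf g_{j\beta}$ receives mass of order $\delta\eta^{2j+1}$ from the cell which also feeds $\mathsf r_{j\beta}$. The mass it receives from $\mathsf d_{(j+1)\beta}$, if that cell exists, is smaller by a factor $O(\eta)$. The sink receives mass of order $\delta^{-H}$ from $\mathsf e_H$, and mass bounded independently of $\delta$ from elsewhere. Therefore

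$$\begin{gathered}\hat z(\mathsf a)\doteq\hat z(\mathsf d_\alpha)\doteq\hat z(\mathsf e_1)\doteq x,\qquad\hat z(\mathsf e_{j+1})\doteq xz(\mathsf e_j),\\ \hat z(\mathsf r_{1\beta})\doteq\hat z(\mathsf g_{1\beta})\doteq xz_\beta,\qquad \hat z(\mathsf r_\alpha)\doteq\hat z(\mathsf g_\alpha)\doteq xz'(\mathsf g_{\alpha^-})\quad(\alpha_1\ge2).\end{gathered}$$

In the equations $\log z'=\log\hat z$, eliminate the terms $\log z'(\mathsf g_{\alpha^-})$ displayed here, in increasing order of $\alpha_1$. We obtain an equivalent system consisting of the logarithms of (5), each with at most $N$ errors $O(\eta)$. The linear change to the coordinates $(s,w)$ has norm bounded independently of $\eta$. So $z'=\hat z$ is equivalent to

$$Z'=G(Z)+E_1(Z,Z',u'),\qquad\text{where }E_1=O(\eta). \tag{11}$$

*Solving the conditions.* Choose $\eta$, then $\delta$, then $\gamma$ small. The Lipschitz constant of $G$ is bounded independently of these choices. By (9), (11), and Lemma 1 below, there are a map $F$ which is $(\epsilon/2)$-close to $G$ and a map $u:\mathcal Z\to\mathcal U$ such that (8) and (11) hold with

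$$Z'=F(Z),\qquad u=u(Z),\qquad u'=u(F(Z)),$$

whenever $F(Z)\in\mathcal Z$.

Take an orbit as in the statement. At each time define $v_t$, $\lambda_t$, and $\psi_t=\log(p/q)$ by (6) and (7). By (11), we can multiply the $p$, $q$, and $\lambda$ of each period by a common factor so that (1) holds. By (7) and (8) at time $t+1$, the vector $V$ used at time $t$ is $e^{-\psi_{t+1}}v_{t+1}$. Thus (3) holds. The $v_t$ are bounded by compactness, and the whole budget is spent.

It remains to check signs. By (10),

$$\psi_t(\mathsf a)=m/2+\log z(\mathsf a)+O(\eta),\qquad\psi_t(\mathsf b)=m/2-\log z(\mathsf a)+O(\eta).$$

Since $|\log z(\mathsf a)-\sigma_t|\le1/R<\epsilon/2$, both efforts are at least $1-\epsilon$, and $\psi_t(\mathsf a)$ satisfies the stated estimate. In the other active cells the effort exceeds 1 when $\eta,\delta,\gamma$ are small. In all active cells (4) holds with equality. Finally, choose $c_\infty$ so large that $p(i)v(i)\le\lambda c_\infty/2$ in every idle cell, throughout $\mathcal Z\times\mathcal Z\times\mathcal U$. Theorem 1 shows that $\psi$ is optimal.

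The theorem is now proved apart from Lemma 1, which is a form of Hadamard's graph transform. Its constants do not depend on the dimension.

**LEMMA 1.** *Let $\mathcal Z$ be a box and $\mathcal U$ a product of copies of $[-1,1]$. Let $G$ map $\mathcal Z$ into its ambient space with Lipschitz constant $\Lambda$, and let $0<\epsilon\le1$. Let $E=(E_1,E_2)$ map $\mathcal Z\times\mathcal Z\times\mathcal U$ into the product of the ambient spaces of $\mathcal Z$ and $\mathcal U$, with $\|E\|\le\epsilon/(\Lambda+3)$. Then there are maps $F$ and $u$ on $\mathcal Z$, with $\|F-G\|\le\epsilon$ and $\|u\|\le1$, such that*

$$\bigl(F(Z)-G(Z),\,u(Z)\bigr)=E\bigl(Z,F(Z),u(F(Z))\bigr)\quad\text{whenever }F(Z)\in\mathcal Z.$$

PROOF. The pairs $(F,u)$ satisfying the two bounds form a complete space in the uniform metric. Let $\bar F$ be $F$ followed by truncation of each coordinate to $\mathcal Z$. Send $(F,u)$ to

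$$(G,0)+E(\,\cdot\,,\bar F,u\circ\bar F).$$

The argument of $E$ has Lipschitz constant at most $\Lambda+1$, so the space is mapped into itself. Uniform distances are multiplied by at most $2\|E\|\le2/3$. The fixed point has the required property.

**4. Arbitrary dynamics and chaos.** Admissible recurrences look special, since each term is a nonincreasing function of the earlier ones. We now show that they can imitate any map if several periods are allowed for each step. Let $D=[-1,1]^d$ and $L=4d+3$.

**LEMMA 2.** *Let $f$ be a continuously differentiable map of $D$ into its interior, and let $\epsilon>0$. There are an admissible $Q$ in $k=2L$ variables, a number $m>2$, affine coordinates $(\xi,w)$ on $\mathbf R^k$, and a box $\mathcal W$ with the following properties.*

(a) *$\Theta^L$ maps $D\times\mathcal W$ into its interior and is $\epsilon$-close there to $(\xi,w)\mapsto(f(\xi),0)$.*

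(b) *For $s\in D\times\mathcal W$, let $\sigma_t$ be the entry $s_1$ of $\Theta^t(s)$. Then $|\sigma_t|<m/2-1$ for $0\le t\le L$, and $|2\sigma_3/m-\xi_1|<\epsilon$.*

PROOF. Put $X_j=e^{\xi_j}$. Regard $e^{f_i}$ as a function of the variables $X_j/(1+X_j)$, and extend it to a positive $C^1$ function on $[0,1]^d$. Its Bernstein polynomials converge to it in $C^1$, since their derivatives are Bernstein averages of difference quotients. Each of them is a polynomial in $X$ with positive coefficients, divided by a power of $\prod(1+X_j)$. We may therefore assume that

$$e^{f_i(\xi)}=R_i(X)/S(X),$$

where $R_i$ and $S$ are polynomials with positive coefficients.

Choose an integer $A>6/\epsilon$ which bounds every $|\log R_i|$ on $D$. Put $B=e^{A+3}$ and $m=2(A+5)$.

We first describe an ideal rule for producing one block of $L$ positive numbers from the previous block. A block consists of a first entry, called the *pulse*, followed by $2d+1$ pairs. Let $X_i$ be the first member of pair $2i+1$ of the previous block, and let $\pi$ be the product of all entries of that block divided by $B$. The new pulse is $B$. The second member of each new pair is the reciprocal of the first. The first members of pairs $1$, $2i$, and $2i+1$, for $1\le i\le d$, are respectively

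$$\frac1{\pi X_1^A},\qquad N_i=\frac1{\pi R_i(X)},\qquad\frac1{\pi N_iS(X)}=e^{f_i(\xi)}. \tag{12}$$

A point of $\mathbf R^{2L}$ holds the logarithms of two consecutive blocks. We use the following coordinates:

- $\xi$ and $w_1=\log\pi$, read from the later block;
- $w_2$, the logarithms of the remaining entries of the later block other than its pulse;
- $w_3$, the logarithms of the entries of the earlier block.

Under the ideal rule $\xi'=f(\xi)$ and $w_1'=0$. Furthermore $w'_2$ depends only on $(\xi,w_1)$, and $w_3'$ only on $(\xi,w_1,w_2)$.

Let $\mathcal W$ be given by $|w_1|\le1$, $|w_2|\le A+2$, and $|w_3|\le C$. The logarithms of all new entries other than the pulse have absolute value at most $A+1$. Hence, for large $C$, the ideal rule maps $D\times\mathcal W$ into its interior. Multiply the coordinates $w_2$ and $w_3$ by $\tau$ and $\tau^2$, and rescale $\mathcal W$ accordingly. For small $\tau$, the ideal rule is $(\epsilon/2)$-close to $(f,0)$. It also satisfies (b), because $\sigma_3=A\xi_1+w_1$.

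Next we realize the rule by a single polynomial. Suppose $j$ entries of the new block have been produced, where $1\le j<L$. List past entries as $x_1,x_2,\dots$, the most recent first, so that the new pulse is $x_j$. If $j$ is odd, the next entry has the form $1/(\pi\Pi_j)$ given in (12), where $\Pi_j$ is a polynomial in $x_1,\dots,x_{j+L}$ with nonnegative coefficients. Define

$$Q_j=B^{-2}x_1\cdots x_{j+L}\,\Pi_j\quad(j\text{ odd}),\qquad Q_j=B^{-1}x_1\cdots x_j\quad(j\text{ even}).$$

Each completed pair of the new block has product 1. So in both cases the ideal next entry is $1/Q_j$. For a large integer $K$, let

$$Q=\frac1B+\sum_{j=1}^{L-1}\Bigl(\frac{x_j}B\Bigr)^KQ_j.$$

This polynomial is admissible.

Start the recurrence in $D\times\mathcal W$, and let $K\to\infty$. At the first step $x_1,\dots,x_{L-1}$ are less than $B/2$. The new pulse is therefore $B+O(K2^{-K})$ in $C^1$, and the $K$th power of its ratio to $B$ tends to 1 in $C^1$. By induction, at step $j+1$ all of $x_1,\dots,x_{L-1}$ except $x_j$ are less than $B/2$. Thus only the constant term and the $j$th term survive, and the next entry converges in $C^1$ to $1/(Q_j+1/B)$.

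We must remove the effect of the constant term. This is negligible when $Q_j$ is much larger than $1/B$, so we enlarge the pulse. Take $B=e^{A+3+\sqrt A}$ and $m=2(A+5+\sqrt A)$ in place of the values above, with $A$ large. When the pulse is measured in units of $B$, the ideal rule does not depend on $B$, and it still satisfies (b) for large $A$. Along the ideal rule $Q_j\ge e^{-A-1}$, so that

$$\frac1{BQ_j}\le e^{-\sqrt A}.$$

In logarithmic variables, the first and second derivatives of $\log Q_j$ are $O(A)$. Induction over the $L$ steps shows that the logarithms of the entries produced by the rule $1/(Q_j+1/B)$ differ from the ideal ones by $O(A^{C'}e^{-\sqrt A})$ in $C^1$, where $C'$ depends only on $L$. In particular, those other than the pulse are less than $B/2$, as the preceding paragraph requires. The new entries under either rule depend only on $(\xi,w_1)$, so rescaling by $\tau$ does not increase this error.

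Choose $A$ large, then $C$ and $\tau$, and then $K$ large. The ideal rule satisfies (b), and the inclusions for $\xi'$, $w_1'$, and the unscaled $w_2'$, with margins which do not shrink as $A$ grows. The coordinate $w_3'$ is exact. Hence (a) and (b) hold for $\Theta$, and the lemma is proved.

For a set of cells $Y_0$, the *share* of $Y_0$ at time $t$ is $m^{-1}\sum_{i\in Y_0}c(i)\psi_t(i)$, where $\psi$ is the optimal plan.

**THEOREM 4.** *Let $f$ be a continuously differentiable map of $D=[-1,1]^d$ into its interior, let $L=4d+3$, and let $\epsilon>0$. There are data with $\Gamma$ positive and stochastic, a set of cells $Y_0$, smooth coordinates $(\xi,w)$ on the priors, and a box $\mathcal K=D\times\mathcal W$ in these coordinates, such that*

(a) *$\Phi^L$ maps $\mathcal K$ into its interior and is $\epsilon$-close there to $(\xi,w)\mapsto(f(\xi),0)$;*

(b) *for a prior in $\mathcal K$, the share of $Y_0$ at time 3 is within $\epsilon$ of $(1+\xi_1)/2$.*

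*The data can be chosen so that* (a) *and* (b) *hold for all nearby data as well. They can alternatively be chosen with $c\equiv1$.*

PROOF. Apply Lemma 2 with $\epsilon/2$, and call its domain $\mathcal K_0$. Let $\mathcal X$ be a box whose interior contains $\Theta^t(\mathcal K_0)$ for $0\le t\le L$. Apply Theorem 3 with a small tolerance $\epsilon'$, and put $\mathcal K=\mathcal K_0\times[-1,1]^n$.

Since $\Theta$ is smooth, induction shows that for $1\le t\le L$ the map $F^t$ is defined on $\mathcal K$ and is $C\epsilon'$-close to $(\Theta^t,0)$. Here $C$ does not depend on $n$ or $\epsilon'$. For small $\epsilon'$, therefore, $F^L$ maps $\mathcal K$ into its interior, and every orbit starting in $\mathcal K$ satisfies the hypotheses of Theorem 3. This gives (a) and (b), with $Y_0=\{\mathsf a\}$.

With the coordinates and the division into active and idle cells held fixed, all functions in the proof of Theorem 3 vary continuously in $C^1$ with the data. The inequalities used there can all be met strictly. So the conclusions hold for nearby data.

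To obtain unit costs, multiply $c$ and $m$ by a common factor which makes the costs integers. Replace each cell $i$ by $c(i)$ copies of unit cost. Let the target move from any copy of $i$ to each copy of $j$ with probability $\Gamma(i,j)/c(j)$.

Given a prior $\tilde p$ on the copies, define a vector $p$ on the original cells. For idle $i$, let $p(i)$ be the sum of $\tilde p$ over the copies of $i$. For active $i$, let it be $c(i)$ times their geometric mean. Suppose that $p$, after normalization, lies in $\mathcal K$, and let $\psi$ be its optimal plan. Give each copy of $i$ the effort $\psi_t(i)$, except that at time 0 a copy $i'$ of an active cell receives

$$\psi_0(i)+\log\bigl(c(i)\tilde p(i')/p(i)\bigr).$$

The budget is unchanged. If the ratios of $\tilde p$ among copies of the same cell are near 1, this plan is nonnegative and satisfies (3) and (4) with the original $v_t$ and $\lambda_t$. After one step these ratios equal 1. We adjoin their logarithms to $w$, restricted to a small box, and take $Y_0$ to be the set of copies of $\mathsf a$. This completes the proof.

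Theorem 4 controls each step only approximately. For an expanding map, the classical semiconjugacy argument (see Shub [11]) turns this into control for all time. Call a plan *asymptotically periodic* if $\psi_{t+h}-\psi_t\to0$ for some integer $h\ge1$.

**THEOREM 5.** *Let $\epsilon>0$. There are data with $\Gamma$ positive and stochastic, a set of cells $Y_1$, a nonempty open set of priors $U$ with $\Phi^{11}(U)\subset U$, and a continuous open map $\theta$ of $U$ onto $\mathbf R/\mathbf Z$, such that*

(a) *$\theta(\Phi^{11}(p))=2\theta(p)$ for $p\in U$;*

(b) *for every $p\in U$ and $n\ge1$, the share of $Y_1$ at time $11n+3$ is within $\epsilon$ of $\sin^2(2^n\pi\theta(p))$;*

(c) *for Lebesgue almost every $p\in U$, the optimal plan is not asymptotically periodic.*

*The data can be chosen so that such a map $\theta$ exists for all nearby data as well. They can alternatively be chosen with $c\equiv1$.*

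PROOF. Assume $\epsilon<1/2$, and let $r=1-\epsilon/2$. Regard $[-1,1]^2$ as a set of complex numbers. Choose a smooth map $f$ of it into its interior with $f(\xi)=r\xi/\bar\xi$ wherever the modulus of $\xi$ is at least $1/2$. Apply Theorem 4 with a tolerance much smaller than $\epsilon$. Let $U$ be the part of the interior of $\mathcal K$ in which the modulus $\varrho$ of $\xi$ lies in $(1/2,1)$. Then $\Phi^{11}$ maps $U$ into a compact subset of $U$.

Write $\xi=\varrho\exp(2\pi\sqrt{-1}\,\phi)$ with $\phi$ real, and let $y=(\varrho-r,w)$. The map $\Phi^{11}$ lifts to

$$(\phi,y)\mapsto(2\phi,0)+g(\phi,y),$$

where $g$ has period 1 in $\phi$ and $\|g\|$ is as small as we please. Along an orbit of the lift, put $\theta=\lim2^{-n}\phi_n$. The convergence is uniform, and

$$|\phi_n-2^n\theta|\le\|g\|. \tag{13}$$

Increasing $\phi_0$ by 1 increases $\theta$ by 1. So $\theta$ defines a continuous map onto $\mathbf R/\mathbf Z$ which satisfies (a). Let $Y_1$ be the complement of $Y_0$. Then (b) follows from (13) and Theorem 4(b), since $(1-\cos2\pi\phi)/2=\sin^2\pi\phi$.

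Suppose two points differ by $(\Delta\phi,\Delta y)$, with $\Delta\phi>0$ and $|\Delta y|\le\Delta\phi$. If $\|g\|\le1/2$, their images satisfy the same conditions, and $\Delta\phi$ is multiplied by at least $3/2$. Thus $\Delta\phi_n\to\infty$. By (13), $\theta$ is strictly increasing on every line of constant $y$. It is therefore an open map. By Fubini's theorem it is irrational almost everywhere.

Finally, suppose $\psi_{t+h}-\psi_t\to0$. Let $\Delta_t$ be Hilbert's distance between $p_t$ and $p_{t+11h}$. Birkhoff's theorem gives a constant $\rho<1$ such that

$$\Delta_{t+1}\le\rho\bigl(\Delta_t+2|\psi_{t+11h}-\psi_t|\bigr).$$

Hence $\Delta_t\to0$. By (a) and uniform continuity on compact sets, $2^n(2^h-1)\theta(p)\to0$ in $\mathbf R/\mathbf Z$. An orbit of the doubling map can tend to zero only by reaching it. So $\theta(p)$ is rational, which proves (c).

*Note.* The numbers $\sin^2(2^n\pi\theta)$ form an orbit of the logistic map $x\mapsto4x(1-x)$. Because $\theta$ is open, an arbitrarily small change in a prior of $U$ can prescribe all sufficiently late binary digits of $\theta$. Such a change can therefore shift nearly the whole budget of some later period into $Y_1$, or out of it. We do not know how few cells permit this behavior, or whether it can occur for a reversible chain.

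**5. Examples.** The first example is independent of §§3 and 4. The others are consequences of Theorems 4 and 5.

*An alternating plan with three cells.* In each period a target in cell 1 stays there or moves to cell 2, with probability $1/2$ each. From cell 2 it moves to cell 3. From cell 3 it leaves the area, and the search ends. Let

$$c=(1,10,10),\qquad m=\log14,\qquad p=(\tfrac14,\tfrac14,\tfrac12).$$

Since $p\Gamma=p/2$, the conditional distribution of the target would never change if there were no search.

Consider the plan which spends everything in cell 1 at even times and everything in cell 3 at odd times. Put $\alpha=14^{-1/10}\approx0.768$. Then $p_t$ is proportional to $(1,1,2)$ at even times and to $(1,1,28)$ at odd times. Equation (3) has the solution

$$v_{\rm even}=(\bar v,\,1+\alpha,\,1),\qquad v_{\rm odd}=(2\bar v-4,\,2,\,1),\qquad\bar v=\tfrac{14}{55}(11+\alpha).$$

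Up to a common factor in each row, and to three decimals, the values of $q_t(i)v_t(i)/c(i)$ are as follows.

| | Cell 1 | Cell 2 | Cell 3 |
|---|---|---|---|
| even $t$ | 0.214 | 0.177 | 0.200 |
| odd $t$ | 1.991 | 0.200 | 2.151 |

In each row the searched cell has the strictly largest value. By Theorem 1, the alternating plan is the unique optimal plan. It remains optimal for all nearby priors, because the inequalities are strict and the direction of $p_t$ does not depend on the prior once $t\ge2$.

*Several long-run regimes.* Take $d=1$, and let $f$ be constant near each of $r$ fixed points. For small $\epsilon$, the map $\Phi^7$ of Theorem 4 is a contraction on each of $r$ disjoint invariant boxes. It thus has $r$ attracting fixed points, with different shares for $Y_0$. The target forgets its starting cell at a geometric rate, but the optimal search retains its dependence on the prior forever.

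*A finite cutoff time.* Let $\psi^T$ minimize $M_T=\sum_{t\le T}(1-P_t)$, the functional treated in [14]. Let $\psi^*$ be optimal for $M$. For $T'\le T$,

$$M_{T'}[\psi^T]\le M_T[\psi^T]\le M[\psi^*].$$

Every limit point of $\psi^T$ as $T\to\infty$ is therefore optimal. By uniqueness, $\psi^T_t\to\psi^*_t$ for each $t$. Hence the finite horizon plans approximate the behavior in Theorem 5(b) over an initial interval whose length tends to infinity with $T$. This should be compared with Theorem 2(b).

*Survivor search.* Suppose that the target survives each period with probability $\rho<1$, independently of its motion, and that we wish to find it alive. The probability of doing so is

$$1-(1-\rho)\sum_t\rho^t(1-P_t).$$

The sum is the functional (2) for the matrix $\rho\Gamma$. Since Theorem 5 holds for nearby data, it also applies to optimal survivor search for the target constructed there, provided the mean lifetime is long enough.
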